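# Bounds on the leading constant of the max-flow min-multicut ratio for $K_{r,r}$-minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest ratio between minimum multicut and maximum multicommodity flow in undirected, edge-capacitated networks with no $K_{r,r}$ minor. Tardos and Vazirani bounded this ratio by $O(r^3)$, and its order is now known to be $\log r$. We construct networks that, for all large $r$, have ratio at least $1.28\ln r$, and we prove that the ratio is always at most $(2+o(1))\ln r$. The exact constant remains open, but lowering 2 to 1.92 would improve the Moore bound on the girth of cubic graphs by a constant factor. For the underlying decomposition theorem, stated in terms of weak radius, our lower and upper bounds are asymptotically within four percent of each other.

*Keywords:* Multicommodity flow; multicut; graph minors; girth; network decomposition

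## 1. Introduction

In the maximum multicommodity flow problem we are given a network with edge capacities and a list of source–sink pairs, and we route as much flow as possible between the pairs. A *multicut* is a set of edges meeting every path that joins a pair. Its capacity is an upper bound on the flow, and we are interested in how far the best such bound can be from the maximum flow value.

Garg, Vazirani and Yannakakis [10] showed that with $k$ pairs the worst ratio is $\Theta(\log k)$. Tardos and Vazirani [16] used the decomposition of Klein, Plotkin and Rao [13] to prove a bound of $O(r^3)$, independent of $k$, for networks with no $K_{r,r}$ minor. Fakcharoenphol and Talwar [9] reduced this to $O(r^2)$, Abraham et al. [1] to $O(r)$, and Conroy and Filtser [7] to $O(\log r)$, with an unspecified constant. For planar graphs, Kalantarzadeh and Kumar [12] proved a lower bound of $16/7$.

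The known lower bound for large $r$ comes from the expander example of [10], because a graph with fewer than $r^2$ edges has no $K_{r,r}$ minor. That argument bounds the size of a component by the size of a ball. Applied to cubic graphs with the best possible expansion, it gives about $\frac23\log_2 r$, or $0.96\ln r$.

In this note we ask how far the bound of [16] can be lowered, including its constant. Let $\rho(r)$ be the supremum of the ratio over networks with no $K_{r,r}$ minor. We prove that, as $r\to\infty$,

$$\Big(\frac{8}{9\ln 2}-o(1)\Big)\ln r\ \le\ \rho(r)\ \le\ (2+o(1))\ln r ,$$

where $8/(9\ln 2)=1.282\ldots$ The lower bound turns any cubic graph of girth $g$ into a network, larger only by a constant factor, whose ratio is close to $g/3$. If cubic graphs asymptotically attaining the Moore bound $g\le 2\log_2 n+O(1)$ exist, the same construction gives $1.92\ln r$ for infinitely many $r$. We do not close the gap between the two bounds. Both are asymptotic, and say nothing new about planar graphs.

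The examples are random lifts. Placing random permutations on a locally tree-like graph is a familiar source of gap instances for unique games; see, for example, [6]. The same dependence on the girth problem occurs when one asks what girth forces a $K_r$ minor in graphs of minimum degree three. That question was studied by Diestel and Rempel [8] and by Kühn and Osthus [14].

The upper bound starts, as does [7], from the decomposition of Chang et al. [5], and it ends with exponential clocks [3,15]. Between these we add a step that restricts each node to $r^{2+o(1)}$ possible centers and contributes only $o(\log r)$ to the ratio. This step adapts the recursion used for private interior points [4] and reproducible medians [11].

## 2. Preliminaries

A *network* is a finite undirected graph $G=(V,E)$ with capacities $u(vw)\ge0$ and a list of source–sink pairs. Flows may be fractional, and we consider only networks with positive maximum flow. The *volume* of a length function $l$ on the edges is $\sum_{vw\in E}u(vw)l(vw)$. By linear programming duality, the maximum flow equals the least volume of a nonnegative length function that puts every source at distance at least 1 from its sink.

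A set of nodes has *weak radius less than* $\Delta$ if some node of $G$ is at distance less than $\Delta$ from all its members, with distances measured in $G$. Let $\beta(r)$ be the infimum of the numbers $\beta$ with the following property. For every graph with no $K_{r,r}$ minor, all capacities, all positive lengths and every $\Delta>0$, one can remove edges of total capacity at most $\beta/\Delta$ times the volume so that every remaining component has weak radius less than $\Delta$.

The reduction of [16] then takes the form

$$\rho(r)\le 2\beta(r). \tag{1}$$

To see this, add $\eta>0$ to each length in an optimal dual solution and decompose with $\Delta=1/2$. No component contains a source together with its sink. Now let $\eta\to0$.

A graph is *cubic* if it is simple and all its degrees are three. Its *girth* is the length of a shortest cycle. An *$N$-fold lift* of a graph $H$ replaces each node by a set of $N$ nodes, called a *fibre*, and each edge by a perfect matching between the two corresponding fibres.

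We write $x_+=\max\{x,0\}$ and $L(r)=\sqrt{\ln r\,\ln\ln r}$. In asymptotic statements $r$ is sufficiently large.

## 3. The main theorem

This section gives the examples. They are built from the sextet graphs of Biggs and Hoare [2], whose girth was estimated by Weiss.

**Theorem 3.1** (Weiss [17]). *The order $n$ and girth $g$ of a bipartite sextet graph satisfy $\log_2 n<\frac34 g+\frac32$.*

These graphs are cubic. Their orders include the values of a fixed polynomial at all primes in a residue class modulo 16 [2]. By the prime number theorem for arithmetic progressions, for every large $x$ one of them has order between $x/2$ and $x$.

**Lemma 3.2.** *Let $0<\varepsilon<1/3$ and $\theta=(\varepsilon/100)^{1/\varepsilon}$. For every $N$, every cubic graph $H$ has an $N$-fold lift $G=(V,E)$ with the following property. If $F\subseteq E$ and each component of $G-F$ has at most $\theta N$ nodes in each fibre, then $|F|\ge(\frac13-\varepsilon)|E|$.*

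**Proof.** Choose the matchings independently and uniformly at random. Call a set $S$ of nodes *thin* if it has at most $\theta N$ nodes in each fibre. Call it *bad* if it is thin, connected, and induces more than $(1+\varepsilon)|S|$ edges.

Fix a node $v$, and suppose it lies in a bad set $S$ of size $t$. Then $S$ has a spanning tree and $j=\lceil\varepsilon t\rceil$ further edges. The three edges at a node can be named by their images in $H$. We describe the tree by listing, in breadth-first order from $v$, which edges at each node lead to its children. There are at most $8^t$ such descriptions. The tree leaves $t+2$ edge-ends unused, and we mark one end of each of the $j$ further edges. In all there are at most $8^t2^{t+2}$ marked descriptions.

Fix a marked description and expose its tree edges. We may assume that they reach $t$ distinct nodes forming a thin set $S$. Now expose the edges at the marked ends in turn, stopping if one of them was exposed before or leaves $S$. At each step the other end is uniform among the nodes of one fibre that are still unmatched in the relevant matching. All edges exposed so far lie inside $S$, so every node of that fibre outside $S$ is available. The new edge therefore stays in $S$ with probability at most $\theta$. Hence $v$ lies in a bad set with probability at most

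$$\sum_{t\ge1}4\cdot16^t\,\theta^{\varepsilon t}=4\sum_{t\ge1}(0.16\,\varepsilon)^t<\varepsilon .$$

Choose a lift in which at most $\varepsilon|V|$ nodes lie in bad sets, and let $F$ be as in the statement. A component $S$ of $G-F$ has at most $\frac32|S|$ edges, and at most $(1+\varepsilon)|S|$ unless it is bad. So $G-F$ has at most $(1+\frac32\varepsilon)|V|$ edges. Since $|E|=\frac32|V|$, the lemma follows. $\square$

**Theorem 3.3.** *(a) For every $0<\varepsilon<1/3$ there is an $N$ such that, if a cubic graph with $n$ nodes and girth $g$ exists, then some unit-capacity network with $\frac32nN$ edges has ratio at least $(\frac13-\varepsilon)g$.*

*(b) $\rho(r)\ge\frac89\log_2 r-O(L(r))$.*

*(c) $\beta(r)\ge\frac23\log_2 r-O(L(r))$.*

*The examples in (b) and (c) are cubic, have unit capacities, and have fewer than $r^2$ edges.*

**Proof.** The idea is to take each source–sink pair from a single fibre. The distance within a pair is then controlled by the girth, which can exceed the typical distance in the graph by a constant factor.

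(a) Let $H$ be the given graph, put $N=\lceil1/\theta\rceil$, and take the lift $G$ from Lemma 3.2. Give each edge capacity 1, and make every two nodes in a common fibre a source–sink pair.

A path joining such a pair projects to a closed walk in $H$ in which consecutive edges are distinct. This walk contains a cycle, so the path has at least $g$ edges. The maximum flow is therefore at most $|E|/g$. After a multicut is removed, each component has at most $1\le\theta N$ node in each fibre. By Lemma 3.2 the multicut has at least $(\frac13-\varepsilon)|E|$ edges.

(b) Put $\varepsilon=L(r)/\ln r$, so that $\ln(1/\theta)=O(L(r))$. Apply (a) to a bipartite sextet graph of order between $r^2/(4N)$ and $r^2/(2N)$. The resulting network has fewer than $r^2$ edges, and hence no $K_{r,r}$ minor. Theorem 3.1 gives $g\ge\frac83\log_2r-O(L(r))$, and the bound follows.

(c) This is the usual expander argument with its constant made explicit. Keep $\varepsilon$ as in (b), and apply Lemma 3.2 with $H=K_4$ and $N=\lfloor r^2/7\rfloor$. The lift has $6N<r^2$ edges. Use unit capacities and lengths, and put $\Delta=\lfloor\log_2(\theta N)\rfloor-1$. A set of weak radius less than $\Delta$ has at most $3\cdot2^{\Delta-1}\le\theta N$ nodes. Therefore

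$$\beta(r)\ge(\tfrac13-\varepsilon)\Delta=\tfrac23\log_2r-O(L(r)).\qquad\square$$

**Corollary 3.4.** *If $\rho(r)\le c\ln r$ for all large $r$, then every cubic graph on $n$ nodes has girth at most $(\frac32c\ln2+o(1))\log_2n$. For $c<4/(3\ln2)=1.923\ldots$, this improves the Moore bound by a constant factor.*

**Proof.** Fix $\varepsilon$ and apply Theorem 3.3(a). The network has no $K_{r,r}$ minor for $r=\lceil\sqrt{2nN}\,\rceil$, so $(\frac13-\varepsilon)g\le(\frac c2+o(1))\ln n$. Now let $\varepsilon\to0$. $\square$

By Theorem 3.3(c), no argument that passes through (1) can give a constant below $4/(3\ln2)$, whatever the truth about girth may be.

## 4. The upper bound

We now show that Theorem 3.3(c) is asymptotically within four percent of the truth. We use the following form of the buffered cop decomposition; see also [7, Section 3.1].

**Theorem 4.1** (Chang, Conroy, Le, Milenković, Solomon and Than [5]). *Let $G$ be a connected graph with positive edge lengths and no $K_h$ minor, and let $\varepsilon>0$. Then $V$ can be partitioned into sets that form the nodes of a rooted tree $T$ with the following properties. Here $D_X$ is the union of $X$ and its descendants, and $\operatorname{dist}_X$ is distance in $G[D_X]$.*

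1. *If an edge joins two different sets, one of them is an ancestor of the other.*
2. *For each $Y$, at most $h$ proper ancestors of $Y$ are adjacent to $D_Y$.*
3. *Each $X$ contains a family of at most $h$ shortest paths of $G[D_X]$, possibly single nodes, such that every node of $X$ has $\operatorname{dist}_X$ at most $\varepsilon$ from their union.*
4. *If a proper ancestor $X$ of $Y$ is not adjacent to $D_Y$, then $\operatorname{dist}_X(X,D_Y)\ge\varepsilon/h$.*

The *bag* of $Y$ consists of $Y$ and the ancestors in property 2.

**Theorem 4.2.** *$\beta(r)\le\ln r+O(L(r))$. Consequently $\rho(r)\le2\ln r+O(L(r))$.*

Each node of $G$ will first choose a nearby bag, and then a center on one of the $O(r^2)$ paths of that bag. We cut the edges whose ends choose differently. We need a sharp estimate for the second choice, and an estimate of lower order for the first.

Both choices use the following random rule. Let $\xi_i$ be independent exponential variables of mean 1, indexed by a finite set. For a nonzero nonnegative vector $a$, let $\pi(a)$ be the index $i$ with $a_i>0$ that minimizes $\xi_i/a_i$.

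**Lemma 4.3.** *Let $a$ and $b$ be nonnegative vectors with coordinate sums $A,B>0$.*

*(i) $\Pr[\pi(a)\ne\pi(b)]\le\|a-b\|_1/B$.*

*(ii) Suppose each vector has at most $M$ nonzero coordinates, and $|\ln(1+a_i)-\ln(1+b_i)|\le\delta$ for all $i$. Then*

$$\Pr[\pi(a)\ne\pi(b)]\le\frac\delta2\Big(1+\frac{4M}A+\frac{4M}B\Big).$$

**Proof.** We have $\Pr[\pi(a)=i]=a_i/A$. If $a_i,b_i>0$, then both vectors choose $i$ with probability $1/Q$, where

$$Q=\sum_j\max\{a_j/a_i,\ b_j/b_i\}\ge B/b_i .$$

Therefore

$$\Pr[\pi(a)=i\ne\pi(b)]=\frac{a_i}A\cdot\frac{Q-A/a_i}Q\le\frac1{AB}\sum_j(a_ib_j-a_jb_i)_+ .$$

The last bound also holds when $a_i=0$ or $b_i=0$. Summing over $i$ gives

$$\Pr[\pi(a)\ne\pi(b)]\le\frac1{2AB}\sum_{i,j}|a_ib_j-a_jb_i|. \tag{2}$$

Part (i) follows from the identity $a_ib_j-a_jb_i=a_i(b_j-a_j)-a_j(b_i-a_i)$.

For (ii), keep only the at most $2M$ indices at which $a$ or $b$ is nonzero. Put $m_i=(a_i+b_i)/2$ and $z_i=(b_i-a_i)/2$, with sums $m$ and $z$. Then $AB=m^2-z^2$ and $|z|\le m$. Let $\tau=\tanh(\delta/2)\le\min\{1,\delta/2\}$. The hypothesis lets us write $z_i=\tau g_i(m_i+1)$ with $|g_i|\le1$, and so

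$$a_ib_j-a_jb_i=2\tau\big[m_im_j(g_j-g_i)+m_ig_j-m_jg_i\big].$$

Put $y=\sum_ig_im_i$. Since $|g_i-g_j|\le1-g_ig_j$, the right side of (2) is at most

$$\frac{\tau\,(m^2-y^2+4Mm)}{AB}.$$

Also $|z|\le|y|+2M$, which gives $z^2-y^2\le4M|z|\le4Mm$. The probability is thus at most $\tau(1+8Mm/(AB))$. Finally, $2m=A+B$. $\square$

We turn to the choice of a bag. A *chain measure* on a rooted tree is a probability measure $\mu$ on its nodes whose support lies on one path from the root. Let $\mu^{\downarrow}(Y)$ be the mass of $Y$ and its descendants. The functions $\mu^\downarrow$ are exactly the nonnegative functions that equal 1 at the root, do not increase downwards, and vanish off one path from the root. Put

$$\|\mu-\nu\|=\max_Y|\mu^\downarrow(Y)-\nu^\downarrow(Y)| .$$

A node $Y$ is *admissible* for $\mu$ if $\mu^\downarrow(Y)>0$ and $\mu^\downarrow(Z)<1$ for every child $Z$ of $Y$. This holds whenever $\mu(Y)>0$, and whenever $0<\mu^\downarrow(Y)<1$. A *$K$-selector* for a finite family $(\mu_v)$ of chain measures is a random map $\sigma$ such that $\sigma(v)$ is always admissible for $\mu_v$ and

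$$\Pr[\sigma(v)\ne\sigma(w)]\le K\|\mu_v-\mu_w\|\qquad\text{for all }v,w.$$

A *hierarchy* on a rooted tree $T$ is a second rooted tree whose nodes, called *pieces*, are connected subsets of $T$. Its root is $T$, its leaves are singletons, and every piece that is not a leaf is partitioned by its children. A piece may have just one child. The hierarchy *fits* the family $(\mu_v)$ if, for every $v$, at most two children of any piece have positive $\mu_v$-mass.

**Lemma 4.4.** *If a hierarchy of depth at most $q$, where $q\ge 100$, fits a finite family of chain measures, then the family has an $O(\ln\ln\ln q)$-selector.*

**Proof.** Let $R$ be a connected subset of $T$. Its *top* is its highest node, and its *exits* are the nodes outside $R$ whose parents are in $R$. No exit is an ancestor of another, so at most one exit has $\mu^\downarrow>0$. Thus $\mu(R)$ equals $\mu^\downarrow$ at the top minus the maximum of $\mu^\downarrow$ over the exits, where an empty maximum is 0. Consequently

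$$|\mu(R)-\nu(R)|\le2\|\mu-\nu\|. \tag{3}$$

Apply this to singletons and use Lemma 4.3(i). It follows that on a tree of depth at most $d$, the map $v\mapsto\pi(\mu_v)$ is a $4(d+1)$-selector.

We next prove a reduction. *Suppose that a hierarchy $\mathcal H$ fits $(\mu_v)$, and that every finite family of chain measures on the tree $\mathcal H$ has a $K$-selector. Then $(\mu_v)$ has an $(8K+128)$-selector.*

For each piece $S$ define

$$\hat\mu_v^{\downarrow}(S)=\min\{1,\ (4\mu_v(S)-2)_+\}.$$

Two disjoint pieces cannot both have mass above $1/2$, so this defines a chain measure $\hat\mu_v$ on $\mathcal H$. By (3), $\|\hat\mu_v-\hat\mu_w\|\le8\|\mu_v-\mu_w\|$. Apply a $K$-selector to these measures, and let $S$ be the piece chosen for $v$. Then $\mu_v(S)>1/2$, and each child of $S$ has mass below $3/4$. If $S$ is a leaf, output its only node, which has positive mass.

Otherwise consider all pairs $(R,Y)$ in which $R$ is a child of $S$ and $Y$ is the top or an exit of $R$. Give such a pair the weight

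$$\min\{\mu_v(R),\ \mu_v^\downarrow(Y),\ 1-\mu_v^\downarrow(Y)\}.$$

Since $\mathcal H$ fits the family, at most four weights are positive. Moreover, some child $R$ has mass strictly between $1/4$ and $3/4$. If $\mu_v^\downarrow<7/8$ at the top of $R$, the pair formed with the top has weight above $1/8$. If not, some exit of $R$ has $\mu_v^\downarrow$ strictly between $1/8$ and $3/4$, and the pair formed with that exit has weight above $1/8$.

Choose a pair $(R,Y)$ by the rule $\pi$, using fresh exponential variables shared by all $v$ that chose $S$. Output $Y$, which is admissible because its weight is positive. If $v$ and $w$ both chose $S$, then by (3) their weight vectors differ by at most $16\|\mu_v-\mu_w\|$ in the $\ell_1$ norm. By Lemma 4.3(i), their outputs differ with probability at most $128\|\mu_v-\mu_w\|$. This proves the reduction.

Every tree of depth less than $2^j$ has a hierarchy of depth $j$ that fits all chain measures. Its pieces at depth $i$ are the components formed by the nodes whose depths lie in a common dyadic interval of length $2^{j-i}$. A path from the root meets at most two children of any piece.

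Now apply the reduction to the given hierarchy, and then three more times with these dyadic hierarchies. The last tree has depth $O(\ln\ln\ln q)$, and on it we use the selector $v\mapsto\pi(\mu_v)$. $\square$

It remains to find a hierarchy on the tree $T$ of Theorem 4.1. Call a proper ancestor $X$ of $Y$ *near* $Y$ if $X$ is the parent of $Y$ or $\operatorname{dist}_X(X,D_Y)<\varepsilon$. Let $\Gamma$ be the graph that joins each node of $T$ to its near ancestors. The next proof combines a counting argument of the kind used in [5] with the standard breadth-first layering of a chordal graph.

**Lemma 4.5.** *There is a hierarchy on $T$, of depth at most $q=h^{h(h+1)}$, such that every clique of $\Gamma$ meets at most two children of any piece.*

**Proof.** We first show that each $Y$ has at most $q$ near ancestors. Let $X$ be a proper ancestor of $Y$, and let $P$ be a path of length less than $\varepsilon$ in $G[D_X]$ from a node $v_0\in D_Y$ to $X$. Put $Y_0=Y$. While $Y_i\ne X$, let $v_{i+1}$ be the first node of $P$ after $v_i$ that is outside $D_{Y_i}$, and let $Y_{i+1}$ be the set containing it. By property 1, $Y_{i+1}$ is a proper ancestor of $Y_i$ adjacent to $D_{Y_i}$. So there are at most $h$ possibilities at each step, and the sequence ends with some $Y_j=X$.

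If $i+h+1\le j$, then one of $Y_{i+1},\dots,Y_{i+h+1}$, say $Y_{i'}$, is not adjacent to $D_{Y_i}$. The part of $P$ from $v_i$ to $v_{i'}$ lies in $D_{Y_{i'}}$, so by property 4 it has length at least $\varepsilon/h$. Hence $j<h(h+1)$. Counting the parent as well, $Y$ has at most $\sum_{0\le j<h(h+1)}h^j\le q$ near ancestors.

We build the hierarchy downwards from $T$. Let $S$ be a piece with more than one node. Define the *level* of a node of $S$ as its distance from the top of $S$ in $\Gamma[S]$.

We claim that levels do not decrease down the tree. Let $Y'$ be a child of $Y$, with both in $S$ and $Y$ not the top. A shortest path in $\Gamma[S]$ from the top to $Y'$ enters the subtree rooted at $Y$ along an edge $XZ$. Here $X$ is a proper ancestor of $Y$, and $Z$ is $Y$ or a descendant of $Y$. Since $X$ is near $Z$ and $D_Z\subseteq D_Y$, it is also near $Y$. Therefore

$$\operatorname{level}(Y)\le\operatorname{level}(X)+1\le\operatorname{level}(Y'),$$

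which proves the claim.

Let the children of $S$ be its maximal subsets that are connected in $T$ and have constant level. A clique of $\Gamma$ lies on a path from the root, and its members in $S$ occupy at most two levels. By the claim, it meets at most two children of $S$.

The top of $S$ becomes a singleton. Every other node of $S$ has a neighbor in $\Gamma[S]$ of smaller level. By the claim this neighbor is an ancestor, and it lies in a different child. Thus each split reduces the number of near ancestors that such a node has in its own piece. A piece with more than one node contains some node together with its parent, so after $q$ splits all pieces are singletons. $\square$

**Proof of Theorem 4.2.** We may assume that $G$ is connected and, by scaling, that $\Delta=1$. Since $G$ has no $K_{2r}$ minor, we can apply Theorem 4.1 with $h=2r$ and $\varepsilon=L(r)/\ln r$.

*Choosing a bag.* For each $v\in V$ define a chain measure on $T$ by

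$$\mu_v^\downarrow(Y)=\min\{1,\ \operatorname{dist}(v,V\setminus D_Y)/\varepsilon\},$$

where the distance to the empty set is infinite. This is positive exactly when $v\in D_Y$. For every edge $vw$ we have $\|\mu_v-\mu_w\|\le l(vw)/\varepsilon$.

Suppose that $Y$ is admissible for $\mu_v$. Then $v\in D_Y$, and we claim that

$$\operatorname{dist}_X(v,X)<\varepsilon\quad\text{for some }X\text{ in the bag of }Y. \tag{4}$$

If $v\in Y$, take $X=Y$. Otherwise $v\in D_Z$ for a child $Z$ of $Y$, and $\mu_v^\downarrow(Z)<1$. A shortest path from $v$ to $V\setminus D_Z$ then has length less than $\varepsilon$, and all its nodes but the last are in $D_Z$. By property 1, the last node belongs to a set $X$ in the bag of $Y$. The whole path lies in $D_X$, which proves (4).

If in addition $\mu_v(Y)>0$, then (4) holds with $X=Y$. Indeed, in the second case $\mu_v^\downarrow(Z)<\mu_v^\downarrow(Y)$, so the path is too short to leave $D_Y$. Since $v\in D_{Y'}$ for every $Y'$ in the support of $\mu_v$, this support is a clique of $\Gamma$.

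The hierarchy of Lemma 4.5 therefore fits the family $(\mu_v)$. Lemma 4.4 gives an $O(\ln\ln r)$-selector $\sigma$, so that for every edge $vw$,

$$\Pr[\sigma(v)\ne\sigma(w)]\le O(\ln\ln r)\,l(vw)/\varepsilon=O(L(r))\,l(vw). \tag{5}$$

*Choosing a center.* On each path in property 3, choose a maximal set of nodes at mutual distance at least $\varepsilon$ along the path. Call these nodes *centers*. For a center $c\in X$ and a node $v\in D_X$, put

$$x_c(v)=(1-\operatorname{dist}_X(c,v))_+ .$$

Let $\sigma(v)=Y$, and consider only the centers in the bag of $Y$. Each path belonging to a set $X$ is a shortest path of $G[D_X]$, so it has at most $2/\varepsilon+1\le3/\varepsilon$ centers with $x_c(v)>0$. Hence at most

$$M=3h(h+1)/\varepsilon$$

centers in the bag have $x_c(v)>0$. By (4) and property 3, one of them has $x_c(v)\ge1-3\varepsilon$.

Set

$$\lambda=\frac{\ln(1+M/\varepsilon)}{1-3\varepsilon}=2\ln r+O(L(r)),$$

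and give each center $c$ in the bag the weight $e^{\lambda x_c(v)}-1$. The weights sum to at least $M/\varepsilon$. Let $v$ choose a center $c(v)$ by the rule $\pi$, using exponential variables that are independent of $\sigma$ and shared by all nodes.

Suppose that $vw$ is an edge and $\sigma(v)=\sigma(w)=Y$. The edge lies in $G[D_X]$ for every $X$ in the bag of $Y$, so $|x_c(v)-x_c(w)|\le l(vw)$ for all centers in the bag. Lemma 4.3(ii) gives

$$\Pr[c(v)\ne c(w)\mid\sigma]\le\tfrac12\lambda(1+8\varepsilon)\,l(vw)=\big(\ln r+O(L(r))\big)\,l(vw). \tag{6}$$

Remove every edge whose ends differ in $\sigma$ or in their centers. All nodes of a remaining component have the same center and are at distance less than 1 from it. By (5) and (6), the expected capacity removed is at most $\ln r+O(L(r))$ times the volume, so some outcome achieves this bound. This proves the estimate for $\beta(r)$, and (1) gives the estimate for $\rho(r)$. $\square$

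**Corollary 4.6.** *For all sufficiently large $r$,*

$$0.96\ln r\le\beta(r)\le(1+o(1))\ln r\qquad\text{and}\qquad1.28\ln r\le\rho(r)\le(2+o(1))\ln r .$$

*The same bounds hold when the excluded minor is $K_r$.*

**Proof.** Combine Theorems 3.3 and 4.2. For the last statement, note that $K_r$ is a minor of $K_{r,r}$ and contains $K_{\lfloor r/2\rfloor,\lfloor r/2\rfloor}$. $\square$
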